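# THE COST OF THE APPROXIMATE GRADIENT PROJECTION STOPPING TEST IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the cost of using the Multiobjective Approximate Gradient Projection condition MAGP($\gamma$), with $\gamma<0$, as a stopping criterion. At a point where the $r\ge2$ objective gradients have norm at most one, the criterion asks whether some weights give a projected step of length at most $\varepsilon$. We allow an error $\delta\ge\varepsilon$ and put $\kappa=\sqrt\varepsilon/\delta$. The numbers of variables and constraints are unrestricted. For tests that see the constraints only through convex subproblems, the optimal worst-case number of subproblems for large $\kappa$ is $\Theta(\kappa^{r-1})$ when $r$ is fixed, and $\binom{r-1+\lceil\kappa^4\rceil}{r-1}^{\Theta(1)}$ uniformly in $r$. For explicitly given constraints, the steepest descent weights lose a square root in the tolerance. Unless P = NP, no polynomial-time rule has a better exponent, even for linear problems with two objectives. We also prove matching exponents for the running time under the Strong and the Gap Exponential Time Hypotheses.

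**Keywords:** Sequential optimality conditions, stopping criteria, multiobjective problems, lower bounds.

## 1 INTRODUCTION

Our setting is the problem

$$\text{Minimize } F(x)\quad\text{subject to } h(x)=0,\ g(x)\le0,\tag{1}$$

where $F=(f_1,\dots,f_r)$, $h$ and $g$ are continuously differentiable on $\mathbb R^n$. For $\gamma\in[-\infty,0]$, let $C=C(x,\gamma)$ be the polyhedron of the steps $d$ such that

1. $g_j(x)+\nabla g_j(x)^Td\le0$ when $\gamma<g_j(x)<0$,
2. $\nabla g_j(x)^Td\le0$ when $g_j(x)\ge0$,
3. $\nabla h_i(x)^Td=0$ for all $i$.

It contains the origin. Let $P_C$ be the Euclidean projection onto $C$ and $\Delta$ the unit simplex of $\mathbb R^r$. We put

$$v(\theta)=-\sum_{l=1}^r\theta_l\nabla f_l(x),\qquad \rho=\rho(x,\gamma)=\min_{\theta\in\Delta}\|P_C(v(\theta))\|.\tag{2}$$

In [16], Ramos, Sánchez and Schuverdt carry the AGP condition of Martínez and Svaiter [13] over to problem (1). In our notation, a feasible $x^*$ satisfies their condition MAGP($\gamma$) when $\rho(x^k,\gamma)\to0$ along some sequence $x^k\to x^*$. They prove that it holds at local weak Pareto points, and give its consequences under the Cone-Continuity Property (CCP) and under convexity. Their motivation is that AGP provides a reliable stopping criterion free of multiplier estimates.

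For $r=1$ that criterion costs one projection. For $r\ge2$ the weights $\theta$ have to be found. In this paper we determine how far this advantage of AGP extends to several objectives. **Throughout, we assume that $\|\nabla f_l(x)\|\le1$ for all $l$.**

The weights of the steepest descent subproblem [7, 8] give a step of length at most $3\sqrt\rho$, so they suffice for the limit condition. We will prove that for $\gamma<0$ the exponent $1/2$ cannot be improved in polynomial time unless P = NP, and we will find the price of greater accuracy. For example, with $r\ge2$ fixed, telling $\rho\le\varepsilon$ from $\rho>2\varepsilon$ by means of convex subproblems over $C$ takes $\Theta(\varepsilon^{-(r-1)/2})$ of them in the worst case as $\varepsilon\to0$. All our hard instances are linear problems at a feasible point, so CCP and convexity do not help. Their numbers of variables and constraints are not bounded in advance.

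Computing (2) is a special inverse optimization problem. In [1] it is shown that fitting the solution of a parametric convex program to data is NP-hard in general. In [14] that loss is bounded by convex surrogates, in the same spirit as the square-root estimate above. NP-hardness is also known for quadratic programs with one negative eigenvalue [15] and for linear bilevel programs with one upper-level variable [17]. These results do not locate the accuracy at which (2) becomes hard or give its cost beyond that accuracy, and we know of no earlier lower bound for (2). The known techniques that enter our proofs are credited where they are used.

## 2 STOPPING TESTS FOR THE MAGP CONDITION

We first define the tests and bound their cost from above.

**Definition 1** *Let $0<\varepsilon\le\delta$ and $\kappa=\sqrt\varepsilon/\delta$. An $(\varepsilon,\delta)$-test is a deterministic procedure that accepts $x$ when $\rho\le\varepsilon$ and rejects $x$ when $\rho>\varepsilon+\delta$.*

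We measure its cost in two ways.

In the *subproblem model*, the test knows the gradients $\nabla f_l(x)$ and has access to $C$ only through *subproblems*. In each one it chooses a strongly convex function $\varphi:\mathbb R^n\to\mathbb R$, which may depend on earlier answers, and receives the minimizer of $\varphi$ on $C$. Projections and steepest descent directions are particular cases. All other computation is free.

In the *explicit model*, the test receives $\varepsilon$, $\delta$, the gradients and a system $C=\{d:Ad\le b\}$. These data are rational, with total bit length $L$, and we count running time.

Let $V=v(\Delta)$, and let $\Pi$ be the orthogonal projector onto the span of $V-V$. For $\lambda\ge0$ and $u\in\mathbb R^n$ we use the strongly convex function

$$\varphi_{\lambda,u}(d)=\tfrac12\|d\|^2-\min_{v\in V}\Big\{\langle v,d\rangle+\tfrac\lambda2\|v-u\|^2\Big\}.$$

**Lemma 1** *Let $\lambda>0$ and let $d'$ minimize $\varphi_{\lambda,u}$ on $C$. Then $d'=P_C(v')$ for $v'=P_V(u-d'/\lambda)$. Moreover, for every $v\in V$ and $d=P_C(v)$,*

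$$\|d'-d\|^2\le\frac{\|\lambda(u-v)-\Pi d\|^2}{4\lambda}.\tag{3}$$

*Proof.* The inner minimum always has a unique minimizer, which at $d'$ is $v'$. Hence $\nabla\varphi_{\lambda,u}(d')=d'-v'$, and the optimality conditions for $d'$ and $v'$ are

$$d'=P_C(v'),\qquad \langle d'+\lambda(v'-u),v-v'\rangle\ge0\quad\text{for all } v\in V.\tag{4}$$

By the firm nonexpansiveness of $P_C$ and (4),

$$\|d'-d\|^2\le\langle d'-d,v'-v\rangle\le\langle\lambda(u-v)-\Pi d,\,v'-v\rangle-\lambda\|v'-v\|^2.\tag{5}$$

Maximizing the last expression over the vector $v'-v$ gives (3). $\square$

In the explicit model, these subproblems are solved through the convex quadratic program

$$\text{Minimize }\ \tfrac12\|v(\theta)-A^T\mu\|^2+b^T\mu+\tfrac\lambda2\|v(\theta)-u\|^2\quad\text{subject to }\theta\in\Delta,\ \mu\ge0.\tag{6}$$

Its objective is nonnegative because $b\ge0$. A feasible rational convex quadratic program that is bounded below has a solution, which can be computed exactly in polynomial time [11]. The optimality conditions of (6) say that $v'=v(\theta)$ and $d'=v'-A^T\mu$ satisfy (4).

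This also holds for $\lambda=0$, where $d'$ is the steepest descent direction of [7, 8] on $C$. Taking for $v$ a minimizer in (2), we then get $\|d'-d\|^2\le2\rho$ from (5). Since $\rho\le1$,

$$\rho\le\|d'\|\le\rho+\sqrt{2\rho}\le3\sqrt\rho.\tag{7}$$

If in addition $\gamma=0$, we can take $b=0$, and (6) has optimal value $\rho^2/2$. So the case $\gamma=0$ is settled by a single subproblem.

The next theorem improves on (7) by trying several centers $u$. The grid in part (b) follows the idea of [18] for quadratic programs with few negative eigenvalues. Part (c) uses Maurey's sampling argument, which is applied to bilinear programs in [4]. From now on we write

$$m=r-1,\qquad B=\binom{m+\lceil\kappa^4\rceil}{m}\le r^{\lceil\kappa^4\rceil}.$$

**Theorem 1** *For $r\ge2$ and any $\gamma$, there are $(\varepsilon,\delta)$-tests that use*

*(a) one subproblem, if $\kappa\le1$;*

*(b) at most $(12\lceil m\kappa\rceil+1)^m$ subproblems;*

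*(c) at most $B$ subproblems.*

*In the explicit model each of these subproblems takes time polynomial in $L$.*

*Proof.* Each test minimizes $\varphi_{\lambda,u}$ on $C$ for a list of centers $u$, and accepts if and only if some answer has $\|d'\|\le\varepsilon+\delta$. By Lemma 1 we always have $\|d'\|\ge\rho$, so the test rejects when it must. Suppose now that $d=P_C(v)$ has norm at most $\varepsilon$ for some $v\in V$. It suffices that the right side of (3) be at most $\delta^2=\varepsilon/\kappa^2$ for one center in the list.

(a) Take $\lambda=\varepsilon$ and $u=0$. The right side of (3) is at most $\varepsilon\le\delta^2$.

(b) Take $\lambda=\varepsilon$. The right side of (3) equals $\varepsilon\|u-u^*\|^2/4$, where $u^*=v+\Pi d/\varepsilon$. This point lies in the affine hull of $V$, within distance $3$ of $-\nabla f_1(x)$. By Gram–Schmidt and rescaling, choose an orthogonal basis of the span of $V-V$ with lengths in $[1/2,1]$, rational if the data are. It has at most $m$ vectors. With origin at $-\nabla f_1(x)$, the coordinates of $u^*$ lie in $[-6,6]$. The grid of step $1/\lceil m\kappa\rceil$ in this box contains a point with $\|u-u^*\|\le2/\kappa$, as required.

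(c) Take $\lambda=\varepsilon\kappa^2$ and $k=\lceil\kappa^4\rceil$. Let $u$ run over the points $v(\theta')$ for the $B$ vectors $\theta'\in\Delta$ with $k\theta'$ integral. Write $v=v(\theta)$, and average $k$ independent random vectors, each equal to $-\nabla f_l(x)$ with probability $\theta_l$. The average belongs to the list, and its mean squared distance to $v$ is at most $1/k$. Hence some center has $\lambda\|u-v\|\le\varepsilon$. For this center the right side of (3) is at most $\varepsilon^2/\lambda=\delta^2$. $\square$

## 3 LOWER BOUNDS FOR LINEAR MULTIOBJECTIVE PROBLEMS

In this section $\gamma\in[-\infty,0)$ is fixed, and we show that Theorem 1 is sharp.

Every polytope $C=\{d:Ad\le b\}$ containing $0$, together with any affine map $v$ from $\Delta$ to the unit ball, comes from a linear problem (1) at the feasible point $x=0$. Indeed, scale the inequalities so that $0\le b_j<|\gamma|$, and take $g(x)=Ax-b$ and $f_l(x)=-\langle v(e_l),x\rangle$, where $e_l$ is the $l$-th vertex of $\Delta$. We therefore only have to construct $C$ and $v$.

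Let $Q_0$ and $Q_1\neq\emptyset$ be polytopes in the unit balls of two Euclidean spaces. Let $a_0,a_1$ be affine maps from $\Delta$ to those spaces with $\|a_0(\theta)\|^2+\|a_1(\theta)\|^2\le4$. Define

$$\sigma_0(\theta)=\max_{z\in Q_0\cup\{0\}}\langle a_0(\theta),z\rangle,\qquad\sigma_1(\theta)=\max_{z\in Q_1}\langle a_1(\theta),z\rangle,$$

and consider the instance

$$\begin{aligned}v(\theta)&=\tfrac12\big(a_0(\theta),a_1(\theta),0,0\big),\\ C&=\operatorname{conv}\Big(\{0\}\cup\big\{(\tfrac\varepsilon2z,0,\tfrac\varepsilon2,0):z\in Q_0\big\}\cup\big\{(0,\tfrac\varepsilon2z,0,4\delta):z\in Q_1\big\}\Big).\end{aligned}\tag{8}$$

Suppose that $Q_i=\{z:A_iz\le b_i\}$, where each system includes the bounds $-1\le z\le1$. Then, as in [3], $C$ has the short description

$$C=\big\{(\tfrac\varepsilon2z_0,\tfrac\varepsilon2z_1,\tfrac\varepsilon2\tau_0,4\delta\tau_1):\ A_iz_i\le\tau_ib_i,\ \tau_i\ge0\ (i=0,1),\ \tau_0+\tau_1\le1\big\},\tag{9}$$

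which remains valid when $Q_0$ is empty.

The following lemma explains the square root: a gain of order $\varepsilon$ in the linear term pays for a step of order $\sqrt\varepsilon$.

**Lemma 2** *For the instance (8) the following hold.*

*(i) If $\sigma_0(\theta)\ge\sigma_1(\theta)$ for some $\theta\in\Delta$, then $\rho\le\varepsilon$.*

*(ii) If $\sigma_1\ge\sigma_0+\omega$ on $\Delta$ and $\kappa^2\omega\ge70$, then $\rho>\varepsilon+\delta$.*

*Proof.* Fix $\theta$, and put $v=v(\theta)$ and $d=P_C(v)$. For $\hat d\in C$, the inequality $\|v-d\|\le\|v-\hat d\|$ reads

$$\|d\|^2+2\langle v,\hat d-d\rangle\le\|\hat d\|^2.\tag{10}$$

(i) For the given $\theta$, the maximum of $\langle v,\cdot\rangle$ on $C$ is attained at a point $\hat d$ of one of the first two sets in (8). By (10), $\|d\|\le\|\hat d\|\le\varepsilon$.

(ii) Let $4\delta\tau$ be the last coordinate of $d$. Then $\tau\in[0,1]$ is the weight of the third set in a convex combination that gives $d$. Hence

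$$\langle v,d\rangle\le\tfrac\varepsilon4\big((1-\tau)\sigma_0(\theta)+\tau\sigma_1(\theta)\big).$$

Choose $\hat d$ in the third set with $\langle v,\hat d\rangle=\varepsilon\sigma_1(\theta)/4$. Since $\|\hat d\|^2\le17\delta^2$, (10) gives $\frac\varepsilon2(1-\tau)\omega\le17\delta^2$. Thus $1-\tau\le34/(\kappa^2\omega)<1/2$, and $\|d\|\ge4\delta\tau>2\delta\ge\varepsilon+\delta$. This holds for every $\theta$. $\square$

We will apply Lemma 2 to two families of polytopes. The first is suited to few objectives. It rests on the folding description of a polygon inscribed in a parabola; see [19] for the underlying sawtooth approximation of the square and [5, 2] for related extended formulations. For $p\ge1$ let

$$S_p=\{s=(s_0,\dots,s_p):\ s_p=0,\ |s_{i-1}|\le(1+s_i)/2\text{ for }i=1,\dots,p\},$$

$$y_i^\pm(s)=2^{p-i}\Big(\frac{1+s_i}2\pm s_{i-1}\Big),\qquad q(s)=\sum_{i=1}^p4^{-i}(1+2s_i).$$

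Downward induction gives $|s_i|\le1-2^{i-p}$ on $S_p$. Therefore $y_i^\pm\ge0$, $y_i^++y_i^-\ge1$ and $q\le1$ there. Adding the identities

$$4^{1-p}y_i^+y_i^-=4^{-i}(1+2s_i)+4^{-i}s_i^2-4^{1-i}s_{i-1}^2$$

we obtain

$$q(s)-s_0^2=4^{1-p}\sum_{i=1}^py_i^+(s)\,y_i^-(s)\ge0.\tag{11}$$

Each choice of $p$ signs in $s_{i-1}=\pm(1+s_i)/2$ defines a point of $S_p$, which we call a *corner*. At a corner, the $y_i^\pm$ with the chosen sign is at least $1$ and the other one vanishes, so $q=s_0^2$. By downward induction again, the values of $s_0$ at the $2^p$ corners are the $2^p$ odd multiples of $2^{-p}$ in $(-1,1)$. Interpolating between two corners with consecutive values of $s_0$ shows that

$$|t|\le1-2^{-p}\ \Longrightarrow\ \text{some }s\in S_p\text{ has }s_0=t\text{ and }q(s)\le t^2+4^{-p}.\tag{12}$$

For $s=(s^1,\dots,s^m)\in S_p^m$ put

$$t(s)=(s_0^1,\dots,s_0^m),\qquad q(s)=\sum_{j=1}^m q(s^j),\qquad E(s)=q(s)-\|t(s)\|^2.$$

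The function $E$ is concave and nonnegative. We call $s$ a corner when every $s^j$ is one, and then $E(s)=0$. Let $R=\lceil\sqrt m\,\rceil$.

**Lemma 3** *Let $0<\beta\le1/2$ and $\kappa^2\beta\ge700R$. To each polytope $Z\subset S_p^m$ we can associate an instance (8) with $r=m+1$ objectives such that*

- *$\rho\le\varepsilon$ if $Z$ contains a corner;*
- *$\rho>\varepsilon+\delta$ if $E\ge2\beta m$ on $Z$.*

*Only $Q_0$ depends on $Z$, and it is the image of $Z$ under a fixed affine map.*

*Proof.* The affine map

$$\iota_p(s)=\frac12\Big(\frac{t(s)}R,\ 1-\frac{q(s)}m,\ \frac s{m(p+1)}\Big)$$

sends $S_p^m$ into the unit ball. Let $p'$ be the least integer with $p'\ge p$ and $4^{-p'}\le\beta$. Put $w_j(\theta)=2m\theta_j-1$ for $j=1,\dots,m$, and

$$Q_0=\iota_p(Z),\qquad Q_1=\iota_{p'}(S_{p'}^m),\qquad a_i(\theta)=\frac{(2Rw(\theta),\,m,\,0)}{5mR}\quad(i=0,1).$$

At the vertices of $\Delta$ we have $\|w\|\le2m$, so $\|a_i\|\le1$ on $\Delta$. For both $\iota=\iota_p$ and $\iota=\iota_{p'}$, the corresponding product $10mR\,\langle a_i(\theta),\iota(s)\rangle$ equals

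$$\Phi(s)=m+2\langle w,t(s)\rangle-q(s)=m+\|w\|^2-\|w-t(s)\|^2-E(s).$$

If $s\in Z$ is a corner, take $\theta_j=(1+t_j(s))/(2m)$ for $j\le m$ and $\theta_r=1-\sum_{j\le m}\theta_j\ge0$. Then $w=t(s)$, and $\Phi(s)$ reaches the upper bound $m+\|w\|^2$. So Lemma 2(i) applies.

Suppose instead that $E\ge2\beta m$ on $Z$, and fix any $\theta$. By (12), for each $s\in Z$ there is $s'\in S_{p'}^m$ with $t(s')=t(s)$ and $E(s')\le\beta m$. Then $\Phi(s')\ge\Phi(s)+\beta m$. There is also $s'\in S_{p'}^m$ with $t(s')=0$ and $\Phi(s')\ge m-\beta m\ge\beta m$. Hence $\sigma_1\ge\sigma_0+\beta/(10R)$, and Lemma 2(ii) applies. $\square$

The second family is suited to many objectives. Let $k$ be a perfect square and split $\{1,\dots,r\}$ into nonempty blocks $I_1,\dots,I_k$. Put

$$T=\Big\{z\in\mathbb R^r:\ z\ge0,\ \sum_{l\in I_i}z_l=1\text{ for all }i\Big\},\qquad E(z)=\sum_{i=1}^k\Big(1-\max_{l\in I_i}z_l\Big).$$

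Here too $E$ is concave. The *corners* of $T$ are its points with entries in $\{0,1\}$.

**Lemma 4** *Let $0<\beta\le1$ and $\kappa^2\beta\ge70\sqrt k$. To each polytope $Z\subset T$ we can associate an instance (8) with $r$ objectives such that*

- *$\rho\le\varepsilon$ if $Z$ contains a corner;*
- *$\rho>\varepsilon+\delta$ if $E\ge\beta k$ on $Z$.*

*Only $Q_0$ depends on $Z$, and it is the image of $Z$ under a fixed affine map.*

*Proof.* Let $w_i(\theta)=\sum_{l\in I_i}\theta_l$, let $\mathbf 1\in\mathbb R^k$ be the vector of ones, and take

$$Q_0=\frac Z{\sqrt k},\quad a_0(\theta)=\theta,\qquad Q_1=\Big\{\frac{(t,\mathbf 1-t)}{\sqrt k}:t\in[0,1]^k\Big\},\quad a_1(\theta)=\Big(w(\theta),\frac{\mathbf 1}k\Big).$$

The required norm bounds hold, and $\sqrt k\,\sigma_1(\theta)=\sum_i\max\{w_i,1/k\}\ge1$.

If $z\in Z$ is a corner, then $\theta=z/k$ gives $\sqrt k\,\sigma_0\ge1=\sqrt k\,\sigma_1$, and Lemma 2(i) applies.

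If $E\ge\beta k$ on $Z$, then for all $z\in Z$ and $\theta\in\Delta$,

$$\langle\theta,z\rangle\le\sum_i\max\{w_i,1/k\}\max_{l\in I_i}z_l\le\sqrt k\,\sigma_1-\frac{E(z)}k\le\sqrt k\,\sigma_1-\beta.$$

The last number is nonnegative. Hence $\sigma_1\ge\sigma_0+\beta/\sqrt k$, and Lemma 2(ii) applies. $\square$

We now turn to the subproblem model. Let $N=N(r,\varepsilon,\delta)$ be the least number of subproblems with which an $(\varepsilon,\delta)$-test can handle all instances with $r$ objectives. The next lemma adapts the midpoint argument behind the hiding sets of [10].

**Lemma 5** *Under the hypotheses of Lemma 3 or Lemma 4, let $z^1,\dots,z^M$, $M\ge2$, be corners. Suppose that the lower bound on $E$ in that lemma holds at every midpoint $(z^i+z^j)/2$ with $i\ne j$. Then $N\ge M$.*

*Proof.* Let $Z_0$ be the convex hull of the midpoints and $Z_i=\operatorname{conv}(Z_0\cup\{z^i\})$. The associated instances have the same gradients. Call their polytopes $C_0,\dots,C_M$. A test must accept $C_1,\dots,C_M$. Since $E$ is concave, it must reject $C_0$. By (8), there is an affine map $J$ such that

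$$C_i=\operatorname{conv}(C_0\cup\{J(z^i)\}),\qquad\tfrac12\big(J(z^i)+J(z^j)\big)\in C_0\quad(i\ne j).$$

Run the test on $C_0$, and let $d$ be the answer to a subproblem $\varphi$. There is $\xi\in\partial\varphi(d)$ with $\langle\xi,c-d\rangle\ge0$ for all $c\in C_0$. Because the midpoints lie in $C_0$, the inequality $\langle\xi,J(z^i)-d\rangle<0$ holds for at most one $i$. For every other $i$, the point $d$ is also the minimizer of $\varphi$ on $C_i$.

If the test stops after fewer than $M$ subproblems, then some $C_i$ with $i\ge1$ gives all the same answers. That instance is rejected, a contradiction. $\square$

The following theorem uses no complexity assumption. We have not tried to optimize its constants.

**Theorem 2** *Let $\gamma<0$, $r\ge2$ and $0<\varepsilon\le\delta$.*

*(a) There are positive constants $c_r,c_r',\kappa_r$, depending only on $r$, such that*

$$c_r\,\kappa^{r-1}\le N\le c_r'\,\kappa^{r-1}\qquad\text{for }\kappa\ge\kappa_r.$$

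*(b) There are absolute constants $c,\kappa_0>0$ such that*

$$\binom{r-1+\lceil\kappa^4\rceil}{r-1}^{c}\le N\le\binom{r-1+\lceil\kappa^4\rceil}{r-1}\qquad\text{for }\kappa\ge\kappa_0.$$

*The lower bounds hold even for tests restricted to feasible points of linear problems.*

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, observe that if two corners $s,s'$ of $S_p^m$ differ in $j$ of their $m$ factors, then

$$E\big((s+s')/2\big)=\tfrac14\|t(s)-t(s')\|^2\ge j\,4^{-p}.\tag{13}$$

(a) Let $p$ be the largest integer with $1400\,mR\,4^p\le\kappa^2$. It is positive for large $\kappa$. By (13), Lemmas 3 and 5 apply to all the corners of $S_p^m$ with $\beta=4^{-p}/(2m)$. Therefore

$$N\ge2^{pm}\ge\big(\kappa^2/(5600\,mR)\big)^{m/2}.$$

(b) We use the Gilbert–Varshamov argument. Over an alphabet of $H\ge16$ letters there are at least $H^{k/2}$ words of length $k$, any two of which differ in more than $k/4$ places. Indeed, in a greedy selection each chosen word excludes at most $2^kH^{k/4}\le H^{k/2}$ words. We also use the bound $\binom{i+j}{i}\le(3(1+j/i))^i$. Put $K=212^8$ and $\kappa_0=(16K)^{1/4}$.

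*Case 1: $X:=\kappa^4/m\ge K$.* Let $p$ be the largest integer with $2^p\le X^{1/4}/106$. Then

$$2^p\ge X^{1/4}/212\ge X^{1/8}\ge16.$$

Choose words of length $m$ as above, with the corners of $S_p$ as letters. By (13), their midpoints satisfy $E\ge2\beta m$ for $\beta=4^{-p}/8$. Also $\kappa^2\beta\ge106^2\sqrt m/8\ge700R$, because $R\le2\sqrt m$. Lemmas 3 and 5 give $N\ge X^{m/16}$. Since $B\le(3(2+X))^m\le X^{2m}$, we get $N\ge B^{1/32}$.

*Case 2: $\kappa^4<Km$.* Let $k$ be the largest perfect square not exceeding $\kappa^4/(16K)$. As $\kappa\ge\kappa_0$, we have $k\ge\kappa^4/(64K)$. Moreover $H:=\lfloor r/k\rfloor\ge16$. Split the objectives into $k$ blocks of size at least $H$, and regard words of length $k$ chosen as above as corners of $T$.

Each block in which two corners differ contributes $1/2$ to the value of $E$ at their midpoint. So the midpoints satisfy $E\ge k/8$. Since $\kappa^2/8\ge70\sqrt k$, Lemmas 4 and 5 give $N\ge H^{k/2}$. Finally, $k'=\lceil\kappa^4\rceil$ satisfies $k\le k'\le128Kk$, so

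$$B\le\big(3(1+m/k')\big)^{k'}\le\big(3(H+2)\big)^{k'}\le H^{256Kk}.$$

Hence $N\ge B^{1/(512K)}$. $\square$

The polytopes in Lemma 5 may have many facets, and one might hope to do better by reading a short list of constraints. To rule this out we use two standard hypotheses on formulas in conjunctive normal form (CNF) with $\nu$ variables.

- The Strong Exponential Time Hypothesis (SETH) [9] implies that for no $\eta>0$ can satisfiability be decided in time $2^{(1-\eta)\nu}$ times a polynomial in the length of the formula.
- The Gap Exponential Time Hypothesis (Gap-ETH) [6, 12], in its bounded-occurrence form, asserts that there are $\zeta>0$, $\eta\in(0,1]$ and $D\ge1$ with the following property. Among 3-CNF formulas in which each variable occurs at most $D$ times, no algorithm with running time $O(2^{\zeta\nu})$ distinguishes the satisfiable ones from those for which every assignment violates at least $\eta\nu$ clauses.

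**Theorem 3** *Let $\gamma<0$ and let $\alpha\in(1/2,1]$ be rational. In the explicit model the following hold, even for feasible points of linear problems.*

*(a) For $r=2$, with $\varepsilon$ part of the input, it is NP-hard to distinguish $\rho\le\varepsilon$ from $\rho>\varepsilon+\varepsilon^\alpha$.*

*(b) Under SETH, for no fixed $r\ge2$ and $\eta\in(0,1)$ is there an $(\varepsilon,\varepsilon^\alpha)$-test, with $\varepsilon$ part of the input, that runs in time $\kappa^{r-1-\eta}L^{O(1)}$.*

*(c) Under Gap-ETH, there are $c,\kappa_1>0$ such that, for all fixed rationals $0<\varepsilon\le\delta$ with $\kappa\ge\kappa_1$, no $(\varepsilon,\delta)$-test with $r$ part of the input runs in time $O(L^{c\kappa^4})$.*

*Proof.* (a), (b). Take a CNF formula without repeated literals in a clause. After adding fewer than $m$ unused variables, it has $\nu=mp$ variables, which we index by pairs $(j,i)$ with $j\le m$ and $i\le p$. At $s\in S_p^m$, give the two literals of variable $(j,i)$ the values $y_i^+(s^j)$ and $y_i^-(s^j)$. Let $Z$ consist of the $s\in S_p^m$ at which the values in every clause add up to at least $1$. A satisfying assignment gives a corner in $Z$.

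Suppose that the formula is unsatisfiable, and let $s\in Z$. Every clause has a literal of value at least $1/(2\nu)$. These literals cannot all be made true, so both literals of some variable have value at least $1/(2\nu)$. By (11), $E(s)\ge4^{-p}/\nu^2$.

We can thus use Lemma 3 with $\beta=4^{-p}/(2m\nu^2)$, provided that

$$\kappa^2\ge1400\,mR\,\nu^24^p.\tag{14}$$

Write $\alpha=\alpha_1/\alpha_2$ with positive integers. Take $\varepsilon=2^{-j\alpha_2}$ and $\delta=\varepsilon^\alpha=2^{-j\alpha_1}$, where $j$ is the least positive integer for which $\kappa=\varepsilon^{1/2-\alpha}$ satisfies (14). For fixed $r$ and $\alpha$ we have $j=O(\nu)$ and $\kappa=O(\nu2^p)$.

The last block of $\iota_p(s)$ is a multiple of $s$, so inequalities for $Q_0$ and $Q_1$ are read off from those for $Z$ and $S_{p'}^m$. By (9), the instance is built in polynomial time. It has $\rho\le\varepsilon$ if the formula is satisfiable, and $\rho>\varepsilon+\delta$ otherwise. For $m=1$ this proves (a). A test as in (b) would decide satisfiability in time $2^{p(m-\eta)}=2^{(1-\eta/m)\nu}$ times a polynomial, contradicting SETH.

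(c) Let $\zeta,\eta,D$ be the constants of Gap-ETH. Put $\beta=\eta/(6D)$ and $k=\lfloor\beta\kappa^2/70\rfloor^2$. Then $\kappa^2\beta\ge70\sqrt k$, and $k\ge(\beta/140)^2\kappa^4$ for large $\kappa$.

Given a formula as in Gap-ETH with $\nu\ge k$, split its variables into $k$ groups of size at most $2\nu/k$. Let $I_i$ be the set of assignments of the $i$-th group, so that $r\le k2^{2\nu/k}$. At $z\in T$, the value of a literal is the sum of the $z_l$ over those assignments of its group that make it true. Let $Z$ consist of the $z\in T$ at which the values in every clause add up to at least $1$. Again a satisfying assignment gives a corner in $Z$.

Suppose that every assignment violates at least $\eta\nu$ clauses, and let $z\in Z$. Call group $i$ *decided* if $z_l>2/3$ for some $l\in I_i$. Use that assignment $l$ in each decided group, and any assignment in the other groups. A false literal in a decided group has value less than $1/3$. Hence every violated clause contains a variable from an undecided group. If there are $U$ undecided groups, it follows that $U\cdot(2\nu/k)\cdot D\ge\eta\nu$, and so

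$$E(z)\ge U/3\ge\beta k.$$

By Lemma 4, an $(\varepsilon,\delta)$-test distinguishes the two kinds of formulas. The instance (9) has $O(r)$ variables and $O(r+\nu)$ inequalities, and the bit lengths of its coefficients do not grow with $\nu$. For large $\nu$, both its length and the time needed to build it are therefore at most $2^{c_1\nu/k}$, with $c_1$ an absolute constant. Choose $\kappa_1$ large enough that $c_1/k\le\zeta$, and put $c=\zeta(\beta/140)^2/c_1$. A test with running time $O(L^{c\kappa^4})$ would give total time $O(2^{\zeta\nu})$, contradicting Gap-ETH. $\square$

For $\kappa\ge1$, Theorem 1 gives time $\kappa^{r-1}L^{O(1)}$ when $r$ is fixed and time $L^{\lceil\kappa^4\rceil+O(1)}$ in general. So the exponent in (b) is exact, and the one in (c) is exact up to a constant factor. The first of these bounds also shows that, unless P = NP, the tolerances in (a) cannot be merely polynomially small.

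Our last statement says that the exponent in (7) is the best possible.

**Corollary 1** *Let $\gamma<0$, $\alpha>1/2$ and $K>0$. Unless P = NP, no polynomial-time algorithm computes, at every feasible point of every rational linear problem with two objectives, a number $\tilde\rho$ with $\rho\le\tilde\rho\le K\rho^\alpha$. Nor does any compute weights $\theta\in\Delta$ with $\|P_C(v(\theta))\|\le K\rho^\alpha$.*

*Proof.* Take a rational $\alpha'$ with $1/2<\alpha'<\min\{\alpha,1\}$. Use the reduction of Theorem 3(a) for $\alpha'$, increasing $j$ by a constant so that $K\varepsilon^\alpha\le\varepsilon^{\alpha'}=\delta$. The formula is then satisfiable if and only if $\tilde\rho\le\delta$. If weights are returned instead, compute $P_C(v(\theta))$ by [11] and compare its squared norm with $\delta^2$. $\square$

## REFERENCES

[1] A. ASWANI, Z.-J. SHEN, A. SIDDIQ, *Inverse optimization with noisy data*, Operations Research, 66:870-892, 2018.

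[2] E. BACH, Y. DISSER, S. HUIBERTS, N. MOSIS, *An unconditional lower bound for the active-set method in almost-linear programming*, arXiv:2507.16648.

[3] E. BALAS, *Disjunctive programming: properties of the convex hull of feasible points*, Discrete Applied Mathematics, 89:3-44, 1998.

[4] S. BARMAN, *Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem*, SIAM Journal on Computing, 47:960-981, 2018.

[5] A. BEN-TAL, A. NEMIROVSKI, *On polyhedral approximations of the second-order cone*, Mathematics of Operations Research, 26:193-205, 2001.

[6] I. DINUR, *Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover*, Electronic Colloquium on Computational Complexity, TR16-128, 2016.

[7] J. FLIEGE, B.F. SVAITER, *Steepest descent methods for multicriteria optimization*, Mathematical Methods of Operations Research, 51:479-494, 2000.

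[8] L.M. GRAÑA DRUMMOND, A.N. IUSEM, *A projected gradient method for vector optimization problems*, Computational Optimization and Applications, 28:5-29, 2004.

[9] R. IMPAGLIAZZO, R. PATURI, *On the complexity of k-SAT*, Journal of Computer and System Sciences, 62:367-375, 2001.

[10] V. KAIBEL, S. WELTGE, *Lower bounds on the sizes of integer programs without additional variables*, Mathematical Programming, 154:407-425, 2015.

[11] M.K. KOZLOV, S.P. TARASOV, L.G. KHACHIYAN, *The polynomial solvability of convex quadratic programming*, USSR Computational Mathematics and Mathematical Physics, 20(5):223-228, 1980.

[12] P. MANURANGSI, P. RAGHAVENDRA, *A birthday repetition theorem and complexity of approximating dense CSPs*, Proceedings of ICALP, 2017.

[13] J.M. MARTÍNEZ, B.F. SVAITER, *A practical optimality condition without constraint qualifications for nonlinear programming*, Journal of Optimization Theory and Applications, 118:117-133, 2003.

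[14] P. MOHAJERIN ESFAHANI, S. SHAFIEEZADEH-ABADEH, G.A. HANASUSANTO, D. KUHN, *Data-driven inverse optimization with imperfect information*, Mathematical Programming, 167:191-234, 2018.

[15] P.M. PARDALOS, S.A. VAVASIS, *Quadratic programming with one negative eigenvalue is NP-hard*, Journal of Global Optimization, 1:15-22, 1991.

[16] A. RAMOS, M.D. SÁNCHEZ, M.L. SCHUVERDT, *Approximate gradient projected condition in multiobjective optimization*, SEDICI repository, Universidad Nacional de La Plata, handle 10915/81899.

[17] N. SUGISHITA, M. CARVALHO, *Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable*, arXiv:2510.21126.

[18] S.A. VAVASIS, *Approximation algorithms for indefinite quadratic programming*, Mathematical Programming, 57:279-311, 1992.

[19] D. YAROTSKY, *Error bounds for approximations with deep ReLU networks*, Neural Networks, 94:103-114, 2017.
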